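# A marginal-preserving rounding algorithm for the multistage k-median problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multistage $k$-median problem, $k$ centers start at given points of a finite metric space and may move between stages, while the demands change. We give a randomized polynomial-time algorithm that rounds any fractional schedule for this problem, given in full in advance, and has three properties. The expected number of centers at every location and stage is exactly its fractional value. The expected total movement grows by only a constant factor. Whenever a ball falls short of one fractional center by $h$, a constant dilation of it is empty with probability at most $20h$. For any number of stages, this gives a constant-factor approximation for the sum of movement costs, time-dependent opening costs, and assignment costs that are a fixed power of distance. The set of permitted locations may also change at every stage. The best published bound that we know for arbitrary horizons and movement prices is $O(\log n)$, for the median objective without opening costs. Our constants are very large, and some loss in movement is unavoidable unless $\mathcal P=\mathcal{NP}$.

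## 1 Introduction

An instance of the *multistage $k$-median problem* consists of $n$ locations in a metric space, the initial positions of $k$ centers, and demands for each of $T$ stages. Before each stage we may move the centers, paying for the distance they travel. Each demand then pays for the distance to its closest center. We also allow an opening cost for keeping a center at a location, which may depend on the stage and may be infinite. We give a constant-factor approximation algorithm for this problem. The constant is independent of $n$, $k$, $T$, and the relative prices of movement and service.

For the static problem, Charikar, Guha, Tardos, & Shmoys [4] replaced a rounding through tree metrics, which loses a logarithmic factor, by a direct rounding of the linear program. Building on the filtering of Lin & Vitter [14], they consolidate fractional centers and then make sure that a site or a close neighbor of it is opened. The approximation threshold of the static problem has recently been announced to be $1+2/e$ [15]. A static rounding cannot simply be repeated at every stage, however. An arbitrarily small change in the fractional solution can alter the consolidation, and so cause whole centers to move.

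Constant factors are known for a single move, which is the *mobile facility location problem* [12, 1]. De Keijzer & Wojtczak [13] studied many stages on the line, and Fotakis et al. [11] solved that case exactly and asked about general metrics. Dehghani et al. [8], working with a stochastic version of the $k$-server problem, obtained a factor of $O(\log n)$ through tree metrics. Deng, Li, & Rabani [9] allow the permitted locations to vary, and treat ordered objectives and free initial positions, which we do not. They obtain a constant for two stages. For three or more, their ratio grows with the price of movement. Coester, Huang, & Mitzenmacher [7] reduce the online problem to the $k$-server problem.

Our main result is a rounding theorem that never looks at the demands or the opening costs. It preserves all marginals, so opening costs suffer no loss and forbidden locations are never used. It also controls the whole distribution of the distance from each location to its closest center. One random schedule therefore serves the median objective, the $k$-means objective, and hard coverage radii at once.

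Several ingredients are familiar. Grouping fractional centers into bundles and pairing nearby bundles goes back to [4] and to Charikar & Li [5]. Choosing a location at random within a bundle is from Chudak & Shmoys [6]. Rounding a flow in a time-expanded network is used in [9], and lazily maintained disjoint balls appear in the work of Buchbinder, Levin, & Yang [3] on recourse.

The main difficulty is to pay for changing the bundles. One moving group of centers may approach isolated centers at many scales at once, and charging each scale separately loses a logarithmic factor. We show that all of these encounters together cost only a constant times the movement. The proof is in the spirit of the argument of Borradaile, Le, & Wulff-Nilsen [2] that spanners which are sparse at every scale are light.

## 2 The multistage $k$-median problem

Let $N$ be the set of locations and $c_{ij}$ the metric. We assume that $|N|\ge2$, and scale so that distinct locations are at distance at least 1. Let $\Delta$ be the diameter, and let $B(j,r)=\{i: c_{ij}\le r\}$.

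A *fractional schedule* is a sequence $y_0,\dots,y_T$ of non-negative vectors on $N$, each of total mass $k$, where $y_0$ is integral. It is *integral* if all of its vectors are. Several centers may share a location. We write $y_t(X)=\sum_{i\in X}y_t(i)$. For a vector $v$ with sum zero, $\|v\|$ is the minimum cost of transporting its positive part to its negative part; this is a norm. The *movement* of the schedule is
$$M=\sum_{t=1}^T\|y_t-y_{t-1}\|.$$

We are given $y_0$, demands $d_{jt}\ge0$, opening costs $f_{it}\in[0,\infty]$ per center, a price $\gamma\ge0$ for movement, and a fixed integer $p\ge1$. The linear programming relaxation is
$$\text{minimize}\quad \sum_{i,j,t}d_{jt}c_{ij}^p\,x_{ijt}+\sum_{i,t}f_{it}\,y_t(i)+\gamma\sum_{i,i',t}c_{ii'}\,g_{ii't}\tag{1}$$
over non-negative $x,y,g$, subject to the following constraints for $t=1,\dots,T$ and all $i,j\in N$:
$$\sum_{i'}x_{i'jt}=1,\qquad x_{ijt}\le y_t(i),\tag{2}$$
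$$\sum_{i'}g_{ii't}=y_{t-1}(i),\qquad \sum_{i'}g_{i'it}=y_t(i).\tag{3}$$
An infinite opening cost means that $y_t(i)=0$.

### 2.1 Outline of the method

Decompose optimal transports between consecutive stages into polynomially many weighted paths. We call these paths *tokens*. A token $a$ has a mass $w_a$ and a position $a_t$ at stage $t$, and $y_t(X)$ is the mass of the tokens in $X$. A token may be split into copies whenever we need a set of a prescribed mass. A *step* is the transition from one stage to the next.

If $k=1$, we follow one token, chosen with probability equal to its mass. This loses nothing, so assume that $k\ge2$. Fix
$$\eta=\tfrac1{20},\qquad \Gamma=2^{23},\qquad \rho_{\min}=2^{-53},$$
and let $R$ be the set of powers of two in $[\rho_{\min},\Delta]$. Note that $105\Gamma^2\rho_{\min}<1$. All constants hidden by $O(\cdot)$ are absolute.

**Step 1:** We maintain disjoint *cells* around isolated clusters of mass close to 1.

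**Step 2:** Near balls of mass noticeably more than 1, we maintain *patches*. A patch assembles a full unit of mass, by a loan of tokens if necessary.

**Step 3:** From the cells and patches we obtain *bundles*, which are sets of tokens that change over time. We charge for changing a bundle as follows. Adding or removing mass $\mu$ costs $\mu$ times the diameter of the larger of the two sets. Moving a token of the bundle, or exchanging it for another of equal mass, costs mass times distance. The sum of these charges is the *upkeep*. We will prove the following properties.

- (B1) At each stage the bundles are disjoint, and each has mass at most 1. At stage 0, each lies on a single location.
- (B2) Suppose that $r,\Gamma r\in R$ and $h=(1-y_t(B(j,r)))^+\le\eta$. Then at stage $t$ the ball $B(j,105\Gamma^2r)$ contains either mass at least $1-3h$ of one bundle, or a location holding a unit of mass that is in no bundle.
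- (B3) The upkeep is $O(M)$.

**Step 4:** We produce a random integral schedule $S_0=y_0,S_1,\dots,S_T$ with $\mathrm E[S_t]=y_t$. Its expected movement is at most $M$ plus twice the upkeep. A set containing mass $\mu$ of one bundle receives a center with probability at least $\mu$. A location holding a unit of unbundled mass always receives one.

These steps give the following theorem.

**Theorem 1** *There are an absolute constant $K$ and a randomized polynomial-time algorithm that, given a fractional schedule with integral $y_0$ and movement $M$, finds an integral schedule with $S_0=y_0$ such that*

*(a) $\mathrm E[S_t(i)]=y_t(i)$ for all $i$ and $t$;*

*(b) $\mathrm E\big[\sum_t\|S_t-S_{t-1}\|\big]\le KM$;*

*(c) $\Pr[S_t(B(j,Kr))=0]\le 20\,(1-y_t(B(j,r)))^+$ for all $j$, $t$, and $r\ge0$.*

**Proof:** Parts (a) and (b) follow from Step 4 and (B3). For (c), take $K\ge210\Gamma^2$. There is nothing to prove if $1-y_t(B(j,r))>\eta$. Otherwise, let $r'$ be the least power of two that is at least $\max(r,\rho_{\min})$. If $\Gamma r'>\Delta$, then $r'<2r$ and $B(j,Kr)=N$. If not, (B2) applies to $r'$. Either $r'<2r$ or $105\Gamma^2r'<1$, so $B(j,105\Gamma^2r')\subseteq B(j,Kr)$. By Step 4, this ball is empty with probability at most $3(1-y_t(B(j,r)))^+$. □

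**Theorem 2** *For each fixed $p$, the multistage problem with given initial positions has a randomized $20K^p$-approximation algorithm. Its expected assignment, opening, and movement costs are at most $20K^p$, $1$, and $K$ times the three terms of (1), respectively. If some locations $j$ must also have a center within a radius $r_{jt}$ at stage $t$, and the instance is feasible, then the same bounds hold and these requirements are always met with radii $Kr_{jt}$.*

**Proof:** Solve (1)–(3), together with $y_t(B(j,r_{jt}))\ge1$ for each required radius, and apply Theorem 1. The claims about opening costs, movement, and radii are immediate. By (2), $(1-y_t(B(j,r)))^+\le\sum_{i:c_{ij}>r}x_{ijt}$. If $D$ is the distance from $j$ to its closest center at stage $t$, then
$$\mathrm E[D^p]=K^p\int_0^\infty p\,r^{p-1}\Pr[D>Kr]\,dr\le20K^p\sum_i c_{ij}^p\,x_{ijt}.\qquad\square$$

### 2.2 The charging lemma

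For the analysis, we append a stage $T+1$ at which every token returns to its initial position. The total of mass times distance traveled is then at most $2M$, and $y_{T+1}=y_0$ is integral.

An interval of stages is an *episode of scale $L>0$* for a token $a$ if one of the following holds:

(i) $a$ travels a distance of at least $L$ during the interval;

(ii) for its endpoints $s$ and $s'$, taken in one of the two orders,
$$y_s(B(a_s,256L))\le2\quad\text{and}\quad y_{s'}(B(a_{s'},L))\ge y_s(B(a_s,256L))+\eta/2.$$

The second case says that other mass has approached the token from afar, or has receded from it.

**Lemma 3** *Suppose that each token has a list of episodes, no two of which share a step. Then the sum of $w_aL$, over all tokens and their episodes, is $O(M)$.*

We prove this lemma in Section 7.

## 3 Step 1: Forming cells

A cell has a fixed site $x$ and radius $\rho\in R$. Its *core*, *inner ball*, and *outer ball* are $B(x,2\rho)$, $B(x,4\rho)$, and $B(x,8\rho)$. It is dissolved at the first stage at which one of the following conditions fails:
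$$y_t(B(x,2\rho))\ge1-2\eta,\tag{4}$$
$$y_t(B(x,20\rho))\le1+3\eta,\tag{5}$$
$$y_t(B(x,\Gamma\rho))\ge1+\eta.\tag{6}$$

A ball $B(j,r)$ with $r\in R$ is *lonely* at stage $t$ if
$$y_t(B(j,r))\ge1-\eta\quad\text{and}\quad y_t(B(j,\Gamma r))<1+\eta.$$
At each stage, starting with stage 0, we first dissolve cells and then consider the lonely balls in turn. If $B(j,r)$ is not contained in the inner ball of a cell, we create a cell with site $j$. Its radius is the largest $\rho\in R$ with $y_t(B(j,2^{13}\rho))\le1+2\eta$.

Thus $\rho\ge r$. Since $k\ge2$, we also have $2\rho\in R$, and so at creation
$$y_t(B(j,2^{13}\rho))\le1+2\eta<y_t(B(j,2^{14}\rho)).\tag{7}$$
The new cell satisfies (4)–(6). At the end of the pass, every lonely ball lies in an inner ball.

**Lemma 4** *Cells that exist at the same stage have disjoint outer balls.*

**Proof:** Suppose that a cell $(j,\rho)$ is created for $B(j,r)$, and that its outer ball meets that of an existing cell $(x',\rho')$. If $\rho'\le\rho$, then $B(j,r)$ and the core of the old cell both lie in $B(j,18\rho)$. If $\rho'>\rho$, both lie in $B(x',17\rho')$. By (7) or (5), their union has mass at most $1+3\eta$. Their masses sum to at least $2-3\eta$, so they intersect.

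If $\rho'\ge r$, it follows that $B(j,r)\subseteq B(x',4\rho')$, and no cell would have been created. If $\rho'\le r/2$, then $B(x',\Gamma\rho')\subseteq B(j,\Gamma r)$, and (6) contradicts loneliness. □

A cell is *permanent* if it exists from stage 0 through stage $T+1$.

**Lemma 5** *The radii of the cells that are not permanent sum to $O(M)$.*

**Proof:** Consider a cell $(x,\rho)$ created at stage $t_0$ and dissolved at stage $t_1$. Its *witnesses* are the tokens in $B(x,\rho)$ at stage $t_0$. They have mass at least $1-\eta$. A witness that leaves the core by stage $t_1$ has an episode of scale $\rho$, which ends when it first leaves. There are three ways in which the cell can be dissolved.

- If (4) fails, then witnesses of mass at least $\eta$ have left the core.
- If (5) fails, then $[t_0,t_1]$ is an episode of scale $22\rho$ for each witness that has not left. This follows from the left side of (7), since $256\cdot22+1\le2^{13}$.
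- If (6) fails, then $[t_0,t_1]$ is an episode of scale $(2^{14}+1)\rho$ for each witness that has not left, with $s=t_1$. This follows from the right side of (7), since $256(2^{14}+1)+2\le\Gamma$.

In each case, tokens of mass at least $\eta$ have episodes of scale at least $\rho$. At the start of every step of such an episode, the cell exists and the token is in its core. By Lemma 4, the episodes of one token share no step. Lemma 3 now bounds the radii of the dissolved cells.

Next consider a cell $(x,\rho)$ that exists at stage $T+1$. By (4) and (5), $B(x,20\rho)$ contains exactly one center $s$ of $y_0$, and $s$ is in the core. Hence every other center is more than $18\rho$ from $s$. At stage 0 the ball $B(s,\rho_{\min})$ was lonely, so $s$ lay in the inner ball of a cell $(x_0,\rho_0)$. By (6), another center is within $(\Gamma+4)\rho_0$ of $s$, and so $\rho<\Gamma\rho_0$.

If these two cells are the same, the cell is permanent. Otherwise $(x_0,\rho_0)$ was dissolved, by Lemma 4, and we charge $\rho$ to it. It is charged only once, since it determines $s$, and $s$ determines $(x,\rho)$. □

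A token becomes a *member* of a cell whenever it is in the inner ball. It remains a member until it leaves the outer ball or the cell is dissolved. The mass $m_q$ of the members of a cell $q$ always lies in $[1-2\eta,1+3\eta]$. The *deficit* of the cell is $h_q=(1-m_q)^+$.

Let $u_q$ be the total mass that joins or leaves $q$ after stage 0, including at its creation and dissolution.

**Lemma 6** $\sum_q\rho_qu_q=O(M)$.

**Proof:** A token that leaves $q$, other than by dissolution, has traveled at least $4\rho_q$ since it joined. The periods of membership of one token share no step, so these departures contribute $O(M)$. For any cell, the mass that joins exceeds the mass of these departures by at most $1+3\eta$, and at most $1+3\eta$ leaves at dissolution. Lemma 5 pays for these extra terms if the cell is not permanent. A permanent cell has $m_q=1$ at stages 0 and $T+1$, so the mass that joins equals the mass that leaves. □

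## 4 Step 2: Forming patches

A patch has a fixed site $x$ and radius $\rho\in R$. It also has at most two cells, and a *pool* of tokens. A token $a$ *expires*, and leaves the pool for good, at the first stage at which

- (X1) $a_t\notin B(x,2\rho)$, or
- (X2) $y_t(B(a_t,\rho/512))\ge1+\eta$, or
- (X3) $a$ is a member of a cell.

The *supply* of a patch is the mass of its pool plus the mass of the members of its cells. The patch is dissolved when one of its cells is dissolved, or when its supply falls below 1.

Call $B(j,r)$, with $r\in R$, *heavy* if $y_t(B(j,r))\ge1+\eta$. At each stage, after updating the cells, the pools, and the existing patches, we treat the heavy balls in turn.

Start with $(x,\rho)=(j,r)$. While $\rho>\rho_{\min}$ and some $x'\in B(x,\rho)$ has $y_t(B(x',\rho/2))\ge1+\eta/2$, replace $(x,\rho)$ by $(x',\rho/2)$. The final ball $B(x,\rho)$ lies in $B(j,2r)$ and has mass at least $1+\eta/2$. We do nothing if one of the following holds:

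- (H1) $B(x,\rho)$ contains a member of a cell of radius at least $\rho$;
- (H2) $\rho=\rho_{\min}$;
- (H3) some patch $(x',\rho')$ has $\rho'\le4\Gamma r$ and $c_{jx'}\le37\Gamma r$.

Otherwise we create the patch $(x,\rho)$, after which (H3) holds. If two or more cells have members in $B(x,\rho)$, the patch takes two of them and an empty pool. If not, it takes the one such cell, if there is one, and its pool consists of all remaining tokens in $B(x,\rho)$.

In both cases the initial supply is at least $1+\eta/2$. Moreover, at creation,
$$y_t(B(i,\rho/2))<1+\eta/2\qquad\text{for each }i\in B(x,\rho),\tag{8}$$
so no token of the new pool satisfies (X1)–(X3).

**Lemma 7** *Each cell $q$ of a patch $(x,\rho)$ satisfies $\rho_q<\rho\le4\Gamma\rho_q$, and its members always lie in $B(x,17\rho)$. Patches that exist at the same stage have no cell or pool token in common.*

**Proof:** Since (H1) failed, $\rho_q<\rho$. At creation, a member of $q$ lay at some $i\in B(x,\rho)$. By (6), $y_t(B(i,(\Gamma+8)\rho_q))\ge1+\eta$, so (8) gives $\rho/2<(\Gamma+8)\rho_q$. The site of $q$ is within $9\rho$ of $x$, and hence its outer ball lies in $B(x,17\rho)$.

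Now let $(x,\rho)$ be created for $B(j,r)$ while $(x',\rho')$ exists. If they share a cell $q$, then $\rho'\le4\Gamma\rho_q<4\Gamma r$ and $c_{jx'}\le10r+9\rho'$. If they share a pool token $a$, then $B(a_t,3r)\supseteq B(j,r)$. Since $a$ has not expired from the old pool, $\rho'/512<3r$, and also $c_{jx'}\le2r+2\rho'$. In both cases (H3) held, which is a contradiction. □

Each patch maintains a set of tokens called its *loan*.

- With no cell, the loan is a unit of mass from the pool.
- With one cell $q$, the loan is mass $h_q$ from the pool, lent to $q$. This much is available because the supply is at least 1.
- With two cells, one is the *borrower* $q$ and the other is the *lender* $q'$. The loan is mass $h_q$ from the members of $q'$, lent to $q$. Initially $h_q\le h_{q'}$, and the roles are switched whenever $h_q>2h_{q'}$.

Thus a cell never lends more than twice its own deficit.

Loans are updated lazily. At a switch, the old loan is returned and a new one is made. At any other stage we return the tokens that have left the pool or the lender, and then add or return just enough to reach the required mass. Let $\tau_\pi$ be the total mass added to or returned from the loan of a patch $\pi$.

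**Lemma 8** $\sum_\pi\rho_\pi\tau_\pi=O(M)$.

**Proof:** Consider the steps that begin while $\pi$ exists. Let $e_\pi$ be the mass that expires from its pool in these steps, and let $u_\pi$ be the mass that joins or leaves its cells. Lemmas 6 and 7 give $\sum_\pi\rho_\pi u_\pi=O(M)$.

We claim the same bound for $\sum_\pi\rho_\pi e_\pi$. A token that expires by (X1) has had an episode of scale $\rho_\pi$ since the patch was created. One that expires by (X2) has had an episode of scale $\rho_\pi/512$, by (8). Pools are disjoint, so Lemma 3 applies. A token that expires only by (X3) has just joined a cell $q$. Since (X2) fails, (6) gives $\rho_\pi/512<(\Gamma+8)\rho_q$, and Lemma 6 pays for it. This proves the claim.

It remains to show that $\tau_\pi=O(e_\pi+u_\pi)$. It suffices to bound the mass added to the loan, which is of three kinds.

*Ordinary updates.* These replace tokens of mass at most $e_\pi+u_\pi$, and meet increases in the deficit of at most $u_\pi$.

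*Switches.* When $q$ last became the borrower we had $h_q-h_{q'}\le0$. At the next switch $h_q-h_{q'}>h_{q'}$, and $h_{q'}$ is the size of the new loan. Hence these loans total at most $u_\pi$.

*The initial loan.* This has mass at most 1. If $\pi$ is dissolved, then either its supply has dropped by $\eta/2$ or all members have left one of its cells. In both cases $e_\pi+u_\pi\ge\eta/2$. Suppose instead that $\pi$ exists at stage $T+1$. At that stage every pool is empty, since a token at a location with one center is a member of a cell, and a token at a location with several centers satisfies (X2). So $\pi$ has a cell. All deficits are then 0, and hence the initial loan is at most $u_\pi$. □

## 5 Steps 3 and 4: From bundles to an integral schedule

### 5.1 Step 3: Maintaining the bundles

The loan of a patch with no cell is a bundle. In addition, each cell has one bundle. The tokens *available* to a cell are its members, without those it has lent, together with those lent to it. Its bundle is a set of available tokens whose mass is the smaller of 1 and the available mass.

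At each stage we keep those tokens of the previous bundle that are still available, and add others as required. If $m_q\le1$, the bundle consists of all available tokens.

If $m_q>1$, the cell neither lends nor borrows, and we improve its bundle by *exchanges*. Consider the balls $B(j,r)$, $r\in R$, that lie in the inner ball and have mass at least $1-\eta$, in nondecreasing order of $r$. For each, exchange bundle tokens outside $B(j,9r)$ for unbundled tokens in $B(j,r)$, until one of the two kinds runs out.

The bundles are disjoint by Lemmas 4 and 7 and by (X3). At stage 0, the members of each cell form one center, and all deficits are 0. Every patch then has a cell, since by (8) its ball contains a location with exactly one center. This proves (B1).

**Lemma 9** *Suppose that $B(j,r)$, $r\in R$, lies in the inner ball of a cell $q$, and that $h=(1-y_t(B(j,r)))^+\le\eta$. Then the bundle of $q$ has mass at least $1-3h$ in $B(j,9r)$.*

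**Proof:** If $m_q\le1$, the bundle contains all tokens of the ball except those lent. These have mass at most $2h_q\le2h$.

If $m_q>1$, then just after the ball is considered, either (i) all of its tokens are in the bundle, or (ii) the bundle lies in $B(j,9r)$. Either statement implies the lemma, so we check that it persists.

Let $B(j',r')$ be a later ball. By (5) the two balls intersect, so $c_{jj'}\le r+r'$. Thus $B(j,r)\subseteq B(j',3r')$, and (i) persists. If (ii) holds, an exchange for $B(j',r')$ requires $10r+r'>9r'$, and hence $r'=r$. The incoming tokens then lie in $B(j,3r)$, and (ii) persists. □

**Lemma 10** *Property (B2) holds.*

**Proof:** If the ball in (B2) is lonely, apply Lemma 9. If it is not, its dilation by $\Gamma$ is heavy. It therefore suffices to show that, for a heavy ball $B(j,r)$, the ball $B(j,105\Gamma r)$ contains a whole bundle of mass 1 or a location with a unit of unbundled mass. Let $(x,\rho)$ be the pair found for it in Step 2.

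If (H1) holds with a cell $q$, then $B(x,\rho)$ lies within $10\rho_q$ of the site of $q$. It has mass at least 1, so by (4) and (5) it meets the core. It therefore lies in the inner ball, and Lemma 9 applies with $h=0$.

If (H2) holds and (H1) does not, then no token at $x$ is a member of a cell. Thus $B(x,\rho_{\min})$ is not lonely, and $y_t(x)\ge1+\eta$. By (X2), no token at $x$ is in a pool either. So these tokens are unbundled.

If (H3) holds, the patch $(x',\rho')$ provides a bundle of mass 1. This is its loan if it has no cell, and the bundle of the cell that receives the loan otherwise. By Lemma 7, the bundle lies within $37\Gamma r+17\rho'\le105\Gamma r$ of $j$. □

**Lemma 11** *Property (B3) holds.*

**Proof:** In each step we first remove tokens at their old positions, then move those that remain, then add tokens, and finally make the exchanges. The moves cost at most $2M$, since bundles are disjoint.

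A bundle of a patch with no cell has diameter at most $4\rho_\pi$, so Lemma 8 pays for its additions and removals. The bundle of a cell has diameter at most $136\Gamma\rho_q$, by Lemma 7. Apart from exchanges, the mass added to or removed from it is at most three times the change in its available set. Lemmas 6 and 8 pay for this, as $\rho_q<\rho_\pi$ for a patch $\pi$ containing $q$.

To pay for the exchanges, give each bundle the potential $P=\frac12\sum_{a,b}w_aw_b\,c_{a_tb_t}$, where the sum is over its tokens. This is 0 at stage 0. An addition or a move increases it by at most the cost of that operation, and a removal does not increase it.

Consider exchanging a token at distance $D>9r$ from $j$ for one in $B(j,r)$, and perform the exchange continuously. The bundle has mass 1. At most $4\eta=\frac15$ of it lies outside $B(j,r)$, because $m_q\le1+3\eta$. Hence, per unit of mass exchanged, $P$ changes by at most
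$$\tfrac45(3r-D)+\tfrac15(D+r)\le-\tfrac14(D+r).$$
The cost per unit of mass is at most $D+r$. The exchanges thus cost at most four times as much as the other operations. □

### 5.2 Step 4: Rounding

**Lemma 12** *Bundles that satisfy (B1) yield a random integral schedule with the properties stated in Step 4.*

**Proof:** Regard a bundle as a vector $\beta$ on $N$, with total mass $|\beta|$. For each bundle we maintain a random *representative* $X\in N$ with distribution $\beta/|\beta|$. Let $\xi=|\beta|\mathbf 1_X-\beta$, and let $\xi=0$ when the bundle is empty. Then $\mathrm E[\xi]=0$, and $\xi=0$ at stage 0.

Each operation changes $\xi$ by at most twice its cost, in expected norm:

- For a move or an exchange, we move $X$ according to the same transportation plan. Each of the two terms of $\xi$ changes by at most the cost, in expectation.
- When a vector $\nu$ is added and the resulting diameter is $D$, we redraw $X$ from $\nu/|\nu|$ with probability $|\nu|/|\beta+\nu|$. If $X'$ is the new representative, the change in $\xi$ is $|\beta|(\mathbf 1_{X'}-\mathbf 1_X)+(|\nu|\mathbf 1_{X'}-\nu)$. Its expected norm is at most $2|\nu|D$.
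- For a removal, we use the same coupling in reverse.

Let $z_t$ be $y_t$ plus the vectors $\xi$ of all bundles at stage $t$. In other words, the mass of each bundle is placed at its representative. Then $z_t\ge0$, $z_0=y_0$, and $\mathrm E[z_t]=y_t$. By the triangle inequality, the expected movement of $z$ is at most $M$ plus twice the upkeep.

Now fix $z$. Optimal transports between its stages form a flow of value $k$ in the time-expanded network, in which $z_t(i)$ units pass through the node $(i,t)$. Require the flow through each such node to lie between $\lfloor z_t(i)\rfloor$ and $\lceil z_t(i)\rceil$. The resulting flow polytope is integral, so our flow is a convex combination of integral flows, which can be found in polynomial time [16].

Sample one of these flows, and let $S_t(i)$ be its flow through $(i,t)$. Given $z$, we have $\mathrm E[S_t]=z_t$, and the expected movement is at most that of $z$. Location $i$ receives a center with probability $\min(1,z_t(i))$. In particular, the representative of a bundle $\beta$ receives one with probability at least $|\beta|$. A set $Y$ contains the representative with probability $\beta(Y)/|\beta|$, and so receives a center with probability at least $\beta(Y)$. A unit of unbundled mass at $i$ gives $z_t(i)\ge1$. □

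## 6 The algorithm in retrospect

At each stage, Steps 1–3 inspect polynomially many balls, since $|R|=O(1+\log\Delta)$. Selecting a set of prescribed mass splits at most one token. All masses remain multiples of a common denominator of the original masses. The algorithm therefore runs in polynomial time.

Only the final rounding of the flow needs to know later stages. We do not obtain an online rounding, and we have made no attempt to optimize the constants.

Opening costs are preserved exactly, and one may ask the same of the movement. The next theorem shows that this cannot be had together with a constant guarantee for the assignment cost.

**Theorem 13** *There is a constant $\alpha>0$ such that, for each fixed $\epsilon\in(0,\alpha)$, it is NP-hard to distinguish the following two cases, given an instance with $p=1$ and no opening costs, and positive numbers $B$ and $C$:*

*(a) some integral schedule has movement at most $B$ and assignment cost at most $C$;*

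*(b) every integral schedule with movement at most $(1+\epsilon)B$ has assignment cost at least $(\alpha/\epsilon)C$.*

**Proof:** Consider 3CNF formulas in which each clause has three distinct variables and each variable occurs in five clauses. For some constant $\sigma\in(0,1)$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates a $\sigma$ fraction of the clauses [10]. Let there be $k$ variables and $m=5k/3$ clauses. Color the clauses with $1,\dots,13$ so that clauses sharing a variable get different colors. Set $\alpha=\sigma^2/440$ and $W=\lfloor\sigma/(110\epsilon)\rfloor$, so that $W\ge1$ and $\sigma W/2\ge\alpha/\epsilon$.

For each variable, join a start vertex to an end vertex by two paths, one for each literal. Each path has 14 edges of length $W$. For each clause of color $t$, add a vertex joined by edges of length 1 to the $t$-th interior vertex on the paths of its three literals. Use the shortest-path metric, and place one center at each start vertex. At stage $t\le13$, the clause vertices of color $t$ have demand 1. At stage 14, each end vertex has demand $mW$. Let $B=14kW$ and $C=m$.

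A satisfying assignment gives (a). Suppose instead that every assignment violates $\sigma m$ clauses, and take a schedule with movement at most $(1+\epsilon)B$. We may assume that it occupies all end vertices at stage 14, since otherwise it pays at least $mW$.

Each center then travels at least $14W$. It travels at least $14W+2$ unless it follows one of its own two paths. So at most $7\epsilon kW$ centers are exceptional, and the others define a partial assignment, which we complete arbitrarily. At its stage, a violated clause pays at least $W$ unless an exceptional center is closer than $W$. One center is that close to at most one clause vertex per stage. Since $91\epsilon kW\le\sigma m/2$, the assignment cost is at least $\sigma mW/2\ge(\alpha/\epsilon)C$. □

## 7 Bounding the total scale of the episodes

It remains to prove Lemma 3. We reduce it to a statement about finitely many *particles*, which move in discrete time in a finite metric space. An *encounter of scale $L$* for a particle $v$ is an interval $[t_0,t_1]$ with the following properties, where $x$ is the position of $v$ at time $t_0$:

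- (E1) throughout the interval, $v$ is within $L$ of $x$;
- (E2) at time $t_0$, every other particle is more than $256L$ from $x$;
- (E3) at time $t_1$, some other particle is within $L$ of $v$.

**Theorem 14** *Consider a finite set of encounters, in which no two encounters of the same particle share a step. The sum of their scales is at most 5 times the total distance traveled by the particles.*

**Proof of Lemma 3:** Episodes that satisfy (i) contribute at most $2M$. For the others, independently replace each token $a$ by a Poisson number of particles, with mean $w_a$, that follow its path. Their expected total travel is at most $2M$.

Take an episode of $a$ that satisfies (ii) but not (i), and add one extra particle on the path of $a$. The tokens in $B(a_s,256L)$ at stage $s$ have mass at most 2. The tokens that are not among these, but are in $B(a_{s'},L)$ at stage $s'$, have mass at least $\eta/2$. With probability at least $\kappa=e^{-2}(1-e^{-\eta/2})$, the first set produces no particle and the second produces at least one. The episode is then an encounter for the extra particle, with time running either forwards or backwards.

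A Poisson variable $Z$ with mean $w$ satisfies $\mathrm E[Z\phi(Z)]=w\,\mathrm E[\phi(Z+1)]$. Hence the episodes that become encounters of sampled particles have expected total scale at least $\kappa\sum w_aL$. Applying Theorem 14 once in each direction of time gives $\kappa\sum w_aL\le20M$. □

### 7.1 The Outline of the Proof

We will maintain a forest that initially consists of the trajectories. We treat the scales in increasing order, and shorten the forest by $L$ for each encounter of scale $L$.

We first simplify the setting. Round each scale up to a power of two. Then (E1) and (E3) still hold, and (E2) holds with $128L$. Divide the encounters into five classes according to $\log_2L$ modulo 5. It suffices to bound the scales in one class by the total travel. Within a class, distinct scales differ by a factor of at least 32.

Embed the metric isometrically in $\ell_\infty$, and subdivide time by linear interpolation, so that no particle moves farther in one step than the smallest scale. End each encounter at the first time after $t_0$ at which another particle is within $5L$ of $x$; we continue to call this time $t_1$. Throughout $[t_0,t_1]$, all other particles are then more than $4L$ from $x$.

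A *node* is a pair $(u,t)$ of a particle and a time, and the nodes at time 0 are *roots*. There is an arc from each node at time $t-1$ to each node at time $t$. Its length is the distance between their positions. For an encounter of $v$ we have the following property.

- (P1) No arc of length at most $3L$ whose times lie in $[t_0,t_1]$ joins a node of $v$ to a node of another particle.

The *region* of the encounter consists of the nodes with time in $(t_0,t_1]$ and position within $29L$ of $x$.

- (P2) Encounters of the same scale have disjoint regions.

To see (P2), suppose that the two time ranges overlap. The encounters then belong to different particles. When the later one begins, the particle of the earlier one is within $L$ of its point $x$. By (E2), the two points $x$ are more than $127L$ apart.

A *forest* is a set of nodes containing the roots, together with one arc into each of its other nodes from a node of the set. It is *$r$-good* if its arcs have length at most $r$, and every node can be reached from a node of the forest by a path of length at most $r$. The trajectories form a forest that is $L$-good for the smallest scale $L$.

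Let $F$ be $L$-good, and suppose that there are $n_L$ encounters of scale $L$. Steps A and B below produce a $24L$-good forest that is shorter by at least $Ln_L$. This forest is good for the next scale. Since lengths are non-negative, Theorem 14 follows.

### 7.2 Step A: Pruning

**Lemma 15** *There are a subforest $F_1$ of $F$ and an integer $\ell\ge0$ such that $F_1$ is shorter than $F$ by at least $L\ell$, at most $\ell$ of its nodes have two or more children, and every node can be reached from $F_1$ by a path of length at most $3L$.*

**Proof:** Keep the roots, and the nodes from which $F$ has a path of length at least $L$. Let $\ell$ be the number of leaves of the result that are not roots. Below each such leaf we have removed a path of length at least $L$, and these paths are disjoint. The number of nodes with two or more children is at most $\ell$.

A removed node is reached from $F_1$ by one arc of length at most $L$, followed by a path of length less than $L$. Since $F$ was $L$-good, the last claim follows. □

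### 7.3 Step B: Rerouting

Call an encounter of scale $L$ *free* if its region contains no node with two or more children in $F_1$. By (P2), at least $n_L-\ell$ encounters are free. The next lemma therefore completes the proof of Theorem 14.

**Lemma 16** *If $n'$ encounters are free, there is a $24L$-good forest that is shorter than $F_1$ by at least $8Ln'/3$.*

**Proof:** Consider a free encounter of $v$. Some node $(u,t_1)$ with $u\ne v$ is within $5L$ of $x$. It can be reached from a node $b$ of $F_1$ by a path of length at most $3L$.

Follow this path backwards, and continue along the ancestors of $b$. By (P1), we meet no node of $v$ at any time in $[t_0,t_1]$. By (E2), the node that we reach at time $t_0$ is more than $128L$ from $x$. Hence $b$ has a time $t>t_0$, and the path of $F_1$ into $b$ has length more than $20L$.

The *stretch* of the encounter is the shortest final part of that path with length at least $20L$. Its length is less than $21L$. All of its nodes are thus within $5L+3L+21L=29L$ of $x$. They lie in the region, and none is a node of $v$. By (P2), different stretches are disjoint.

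The node $(v,t-1)$ can be reached from a node $b'$ of $F_1$ by a path of length at most $3L$, and its arc to $b$ has length at most $9L$. Together these form a *bypass* from $b'$ to $b$, of length at most $12L$. By (P1), either $b'$ is a node of $v$ or its time is less than $t_0$. So $b'$ is not on the stretch of this encounter.

The node $b'$ may lie on the stretch of one other free encounter. These conflicts form a directed graph with no loops and out-degrees at most 1. Such a graph is 3-colorable, so we can select at least $n'/3$ free encounters with no conflicts among them.

Delete the arcs and interior nodes of all selected stretches, and then add the nodes and arcs of their bypasses. An interior node of a stretch has only one child, so the only remaining nodes that lose their incoming arcs are the nodes $b$. Each of these is entered by a bypass, and no starting node $b'$ of a bypass has been deleted. Thus every node present, other than a root, has an incoming arc from a node present. Keep one such arc for each node. Since arcs go forward in time, the result is a forest.

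Each selected encounter saves at least $20L-12L=8L$. All arcs have length at most $9L$. A deleted node can be reached from the first node of its stretch by a path of length less than $21L$. By Lemma 15, the new forest is therefore $24L$-good. □
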